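# A FINITE LENGTH THEOREM FOR VARIABLE METRIC PROXIMAL POINT AND DESCENT METHODS IN FINITE DIMENSIONAL CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterates of a variable metric method are known to converge when the metrics settle down, or when the objective satisfies a Kurdyka–Łojasiewicz inequality. We show that neither assumption is needed for a convex program in $\mathbb R^n$ that has a solution. With nondecreasing proximal parameters, the variable metric proximal point algorithm of Burke and Qian converges to a solution whenever each step differs from the exact proximal step by at most a fixed fraction $\gamma<1$ of the latter's length. The total length of the iterates is at most the initial distance to the solution set times a constant depending only on $n$ and $\gamma$. The result fails for $\gamma=1$, for arbitrary proximal parameters, for general monotone operators in the plane, and for convex programs in Hilbert space. We also prove that, for solvable problems in $\mathbb R^n$, convexity can replace the Łojasiewicz-type hypotheses in the descent theorems of Absil, Mahony, and Andrews and of Attouch, Bolte, and Svaiter. All of these convergence results follow from one new inequality for convex hulls of finite sequences.

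**Key words.** proximal point methods, variable metric, convex programming, relative errors, finite length, self-contracted curves

**AMS subject classifications.** Primary, 90C25; Secondary, 65K05, 47H05, 52A20

## 1. Introduction.

The proximal point algorithm (PPA) solves a monotone inclusion $0\in T(z)$ by iterating the resolvents $P_k=(I+c_kT)^{-1}$. To accelerate it, Burke and Qian [8] multiply an approximation $w^k$ of the proximal step $D_k(z^k)=P_k(z^k)-z^k$ by a linear transformation $H_k$. The resulting variable metric proximal point algorithm (VMPPA) can converge superlinearly [8, 9]. The difficulty is global convergence, because the new step need not bring the iterate closer to the solutions.

In [8] this difficulty is met by requiring that

$$\|(H_k-I)D_k(z^k)\|\le\gamma_k\|D_k(z^k)\|,\qquad \gamma_k=\frac{\|D_k(z^k)\|}{2\sigma_k+3\|D_k(z^k)\|}, \tag{1}$$

where $\sigma_k$ is the largest distance from $z^k$ to a point of a fixed bounded set $\Gamma$ of solutions. The number $\sigma_k$ is unknown. Moreover, (1) forces $H_k$ to act almost as the identity whenever the proximal step is short compared with $\sigma_k$, which is when acceleration is most needed. Convergence of the whole sequence is obtained in [8, Theorem 17] when the solution set is bounded and equals $\Gamma$.

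We ask how freely the metric may vary for the convex program

$$\min_{z\in\mathbb R^n}f(z). \tag{2}$$

Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous, and convex, and its set $S$ of minimizers is nonempty. The set $S$ may be unbounded. We prove that, if $\{c_k\}$ is nondecreasing, then $\gamma_k$ in (1) can be replaced by any constant $\gamma<1$. With exact proximal steps the iterates satisfy

$$\sum_{k=0}^\infty\|z^{k+1}-z^k\|\le C(n,\gamma)\operatorname{dist}(z^0,S) \tag{3}$$

and converge to a point of $S$. No relation between $H_k$ and $H_{k+1}$ is assumed. Relative errors in the proximal step can be absorbed into $\gamma$, and absolute errors with a nonincreasing summable bound are also allowed.

Earlier proofs that iterates converge follow three lines. The first controls the distance to each solution. Rockafellar [19] does this for summable errors. Parente, Lotito, and Solodov [18], Combettes and Vũ [11], and Rockafellar [20] allow a variable metric under summability conditions on its changes. Solodov and Svaiter [21] allow a constant relative error by adding a projection step. They show that such a correction is needed for monotone operators, and Gárciga Otero, Iusem, and Svaiter [14] show that it is needed for convex functions on Hilbert space. Le, Mordukhovich, and Théra [15] treat nonsummable errors by regularization and obtain approximate solutions.

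The second line bounds the length of the iterates by means of a Kurdyka–Łojasiewicz (KL) inequality. The basic theorems are due to Absil, Mahony, and Andrews [1] and to Attouch, Bolte, and Svaiter [2]. This approach tolerates arbitrary uniformly conditioned metrics, relative errors, and block updates [2, 6, 10]. It does not cover (2), since Bolte, Daniilidis, Ley, and Mazet [4] found a smooth convex function on the plane without the KL property. Bolte and Pauwels [5] later showed that steepest descent with exact line search and exact block minimization can both fail to converge on smooth convex functions.

The third line is geometric, and it is the closest to ours. Manselli and Pucci [16] bound the length of steepest descent curves by following the mean width of a convex hull. Daniilidis, David, Durand-Cartagena, and Lemenant [12] extend this to self-contracted curves and deduce that the exact PPA has finite length; see also Böhm and Daniilidis [3]. Stepanov and Teplitskaya [22] treat curves that are self-contracted for an arbitrary fixed norm. A changing metric destroys self-contractedness. Daniilidis, Deville, and Durand-Cartagena [13] study two relaxations of it. One gives finite length when its parameter is less than $1/n$. The other, an angle condition, gives finite length in the plane but not in $\mathbb R^3$.

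Our main tool is the following inequality. If $K\subset\mathbb R^n$ is a nonempty compact convex set and $0<\varepsilon\le1$, then every finite sequence $x_1,\dots,x_N$ satisfies

$$\sum_{k=1}^N\operatorname{dist}\bigl(x_k,\operatorname{conv}(K\cup\{x_j:j>k\})\bigr)\le\varepsilon\sum_{k=2}^N\|x_k-x_{k-1}\|+C_n(\varepsilon)\max_k\operatorname{dist}(x_k,K). \tag{4}$$

For the methods considered here, the left side is at least a fixed fraction of the length, apart from an initial term. Since $\varepsilon$ is arbitrary, it does not matter how small this fraction is. For this reason (4) also allows convexity to replace the Łojasiewicz-type hypotheses of [1] and [2]. In particular, we obtain convergence of the iterates for Armijo methods with uniformly conditioned metrics and for the cyclic block proximal gradient method under the usual step size restriction. We know of no earlier proof of these results for general convex objectives.

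Section 2 recalls the facts we need about the PPA, and section 3 states the algorithm and its acceptance criterion. Inequality (4) is proved in section 4. In section 5 it is turned into a length estimate that does not presuppose boundedness. Section 6 contains the convergence theorem for the VMPPA and examples that delimit it. Other descent methods are treated in section 7.

We write $\mathbb B$ for the closed Euclidean unit ball, $\operatorname{conv}$ for the convex hull, and $\operatorname{vol}$ for Lebesgue measure. The support function of a set $K$ is $h_K(u)=\sup_{x\in K}\langle x,u\rangle$. Empty sums are zero.

## 2. Convex programs and the classical algorithm.

For $T=\partial f$ and $c_k>0$, the resolvent is given by [17]

$$P_k(z)=\arg\min_y\Bigl\{f(y)+\frac1{2c_k}\|y-z\|^2\Bigr\}. \tag{5}$$

We set $D_k=P_k-I$. The exact PPA is the iteration $z^{k+1}=z^k+D_k(z^k)$. The following properties are standard.

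**Proposition 1** (see [19, Propositions 1 and 3]). *Let $z,w\in\mathbb R^n$ and $\bar z\in S$. Then*

a) $-c_k^{-1}D_k(z)\in\partial f(P_k(z))$;

b) $\|P_k(z)-\bar z\|^2+\|D_k(z)\|^2\le\|z-\bar z\|^2$;

c) $\|w-D_k(z)\|\le\operatorname{dist}(0,\,c_k\partial f(z+w)+w)$.

We also use the fact that the graph of $\partial f$ is closed.

## 3. The algorithm and its acceptance criterion.

We study the iteration of [8], with monotone proximal parameters.

**The VMPPA for (2).** Choose $z^0\in\mathbb R^n$ and $0<c_0\le c_1\le\cdots$. At iteration $k$, compute an approximation $w^k$ of $D_k(z^k)$, select a matrix $H_k$, and put

$$z^{k+1}=z^k+H_kw^k.$$

One criterion accounts for both the metric and the approximation:

$$(\mathcal R)\qquad\|z^{k+1}-P_k(z^k)\|\le\gamma\|D_k(z^k)\|+\eta_k.$$

Here $0\le\gamma<1$, and $\{\eta_k\}$ is nonnegative, nonincreasing, and summable. The criterion can be enforced with computable quantities.

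**Proposition 2.** *Let $\xi,\delta\ge0$ satisfy $\xi+2\delta<1$, and let $\{\eta_k\}$ be as above. If*

$$\|(H_k-I)w^k\|\le\xi\|w^k\|,\qquad\operatorname{dist}(0,\,c_k\partial f(z^k+w^k)+w^k)\le\delta\|w^k\|+\tfrac12\eta_k$$

*for all $k$, then $(\mathcal R)$ holds with $\gamma=(\xi+\delta)/(1-\delta)$.*

*Proof.* By Proposition 1 c), $\|w^k-D_k(z^k)\|\le\delta\|w^k\|+\eta_k/2$. Hence $(1-\delta)\|w^k\|\le\|D_k(z^k)\|+\eta_k/2$, and

$$\|H_kw^k-D_k(z^k)\|\le(\xi+\delta)\|w^k\|+\tfrac12\eta_k\le\gamma\|D_k(z^k)\|+\eta_k.\qquad∎$$

*Remark.* Suppose that $w^k=D_k(z^k)$ and $\eta_k=0$. Then $(\mathcal R)$ holds for every sequence of symmetric matrices $H_k$ with eigenvalues in $[1-\gamma,1+\gamma]$. Conversely, every step satisfying $(\mathcal R)$ with $\eta_k=0$ is produced by such a matrix: take $H_k-I$ to be a suitable multiple of a reflection or of the identity.

## 4. On the growth of convex envelopes.

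We prove (4) in a dual form that is suited to induction on the dimension. Affine functions are added one at a time to an upper envelope, and each rises above the current envelope somewhere. The theorem bounds the sum of these rises.

**Theorem 3.** *For every integer $n\ge0$ and every $\varepsilon\in(0,1]$ there is a constant $C_n(\varepsilon)\ge1$ with the following property. Let $U\subset\mathbb B\subset\mathbb R^n$ be nonempty, compact, and convex, and let $\varphi_0:U\to\mathbb R$ be bounded, lower semicontinuous, and convex. Let $N\ge1$ and*

$$a_k(u)=\langle x_k,u\rangle+b_k,\qquad\varphi_k=\max\{\varphi_0,a_1,\dots,a_k\},\qquad k=1,\dots,N.$$

*Suppose that $u_k\in U$, $d_k\ge0$, and $\Delta$ satisfy*

$$a_k(u_k)\ge\varphi_{k-1}(u_k)+d_k\quad\text{and}\quad a_k\le\varphi_0+\Delta\ \text{ on }U \tag{6}$$

*for every $k$. Then*

$$\sum_{k=1}^Nd_k\le\varepsilon\sum_{k=2}^N\|x_k-x_{k-1}\|+C_n(\varepsilon)\Delta. \tag{7}$$

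The proof rests on an alternative. While the points $u_k$ stay near a hyperplane, the problem has essentially one dimension less. Once they leave every such neighborhood, their convex hull has definite volume, and concavity spreads a rise at one point over a set of definite volume.

*Proof.* If $n=0$, then $U$ is a point and $\sum d_k\le\varphi_N-\varphi_0\le\Delta$. Thus $C_0(\varepsilon)=1$ will do. Let $n\ge1$, assume the result in dimension $n-1$, and set

$$C'=C_{n-1}(\varepsilon/3),\qquad\theta=\frac{\varepsilon}{6C'}.$$

Call a set *thin* if all of its points lie within distance $\theta$ of one affine hyperplane. Divide $1,\dots,N$ into consecutive blocks. Each block ends at the first index for which its points $u_k$ form a set that is not thin, or at $N$ if there is no such index. Only the last block can be thin. For a block $J=\{p+1,\dots,q\}$, define

$$V_J=\operatorname{conv}\{u_k:k\in J\},\qquad L_J=\sum_{k=p+2}^q\|x_k-x_{k-1}\|,\qquad\Delta_J=\max_{k\in J,\ u\in V_J}\{a_k(u)-\varphi_p(u)\}.$$

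The maximum is attained by semicontinuity. By (6), $0\le d_k\le\Delta_J\le\Delta$ for $k\in J$.

*Step 1.* We show that every block satisfies

$$\sum_{k\in J}d_k\le\tfrac23\varepsilon L_J+2C'\Delta_J. \tag{8}$$

Put $J'=J\setminus\{q\}$. If $J'$ is empty, (8) is clear. Otherwise $W=\operatorname{conv}\{u_k:k\in J'\}$ lies within $\theta$ of a hyperplane $\Pi$. Let $\pi$ be the orthogonal projection onto $\Pi$. Identify $\Pi$ with $\mathbb R^{n-1}$, taking $\pi(0)$ as the origin. Then $\pi W$ lies in the unit ball. For $k\in J'$ and $v\in\pi W$, set

$$\ell_k=\sum_{i=p+2}^k\|x_i-x_{i-1}\|,\qquad\tilde a_k(v)=(a_k-a_{p+1})(v)+\theta\ell_k,$$

$$\tilde\varphi(v)=\min\{(\varphi_p-a_{p+1})(u):u\in W,\ \pi u=v\}.$$

The function $\tilde\varphi$ is bounded, lower semicontinuous, and convex, and $\tilde a_{p+1}=0$.

For $j\le k$ in $J'$, the slope of $a_k-a_j$ has norm at most $\ell_k-\ell_j$. Since $\|u-\pi u\|\le\theta$ on $W$, it follows that

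$$(a_k-a_j)(u)\le(\tilde a_k-\tilde a_j)(\pi u)\le(a_k-a_j)(u)+2\theta L_J\qquad(u\in W). \tag{9}$$

Apply the first inequality at $u=u_k$. By (6), it gives

$$\tilde a_k(\pi u_k)\ge\tilde a_j(\pi u_k)+d_k\qquad(j\in J',\ j<k).$$

With $j=p+1$ it also gives

$$\tilde a_k(\pi u_k)\ge(\varphi_p-a_{p+1})(u_k)+d_k\ge\tilde\varphi(\pi u_k)+d_k.$$

Next apply the second inequality in (9), with $j=p+1$, at a point $u$ attaining the minimum that defines $\tilde\varphi(v)$. This yields $\tilde a_k\le\tilde\varphi+\Delta_J+2\theta L_J$ on $\pi W$.

The new data therefore satisfy (6) in dimension $n-1$. The slopes of the $\tilde a_k$ are orthogonal projections of the vectors $x_k-x_{p+1}$, so their total variation is at most $L_J$. By induction,

$$\sum_{k\in J'}d_k\le\tfrac13\varepsilon L_J+C'(\Delta_J+2\theta L_J)=\tfrac23\varepsilon L_J+C'\Delta_J.$$

Adding $d_q\le\Delta_J\le C'\Delta_J$ proves (8).

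*Step 2.* Suppose that the block $J$ is not thin and that $\Delta_J>\theta L_J$. We show that

$$\int_U(\varphi_q-\varphi_p)\,du\ge\frac{\theta^{2n}}{2\cdot6^n\,n!}\,\Delta_J. \tag{10}$$

Any $n$ or fewer points lie in a hyperplane. We can therefore choose $n+1$ of the points $u_k$, $k\in J$, so that each one after the first is at distance more than $\theta$ from the affine hull of those chosen before it. Hence $\operatorname{vol}V_J\ge\theta^n/n!$.

Let $s\in J$ and $u^*\in V_J$ attain the maximum that defines $\Delta_J$. Then $a_s(u^*)\ge a_k(u^*)$ for all $k\in J$. The function $g=a_s-\varphi_p$ is concave, $g(u^*)=\Delta_J$, and for $k\in J$,

$$g(u_k)\ge(a_s-a_k)(u_k)\ge\langle x_s-x_k,u_k-u^*\rangle\ge-2L_J.$$

Thus $g\ge-2L_J$ on $V_J$. Let $\lambda=\theta/6$. On the subset $(1-\lambda)u^*+\lambda V_J$ of $U$, concavity gives

$$g\ge(1-\lambda)\Delta_J-2\lambda L_J\ge\bigl(1-\lambda-\tfrac13\bigr)\Delta_J\ge\tfrac12\Delta_J.$$

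This subset has volume at least $\lambda^n\theta^n/n!$. Since $\varphi_q-\varphi_p\ge\max\{g,0\}$ on $U$, (10) follows.

*Step 3.* Let $L=\sum_{k=2}^N\|x_k-x_{k-1}\|$, so that $\sum_JL_J\le L$. The integrals on the left of (10), summed over all blocks, equal $\int_U(\varphi_N-\varphi_0)\,du\le2^n\Delta$. A block not covered by Step 2 either is the last block or has $\Delta_J\le\theta L_J$. Consequently,

$$\sum_J\Delta_J\le\theta L+\bigl(1+2\cdot12^n\,n!\,\theta^{-2n}\bigr)\Delta.$$

Sum (8) over the blocks and use $2C'\theta=\varepsilon/3$. This gives (7) with

$$C_n(\varepsilon)=2C'\bigl(1+2\cdot12^n\,n!\,\theta^{-2n}\bigr).\qquad∎$$

**Corollary 4.** *Inequality (4) holds for every nonempty compact convex set $K\subset\mathbb R^n$, all $x_1,\dots,x_N\in\mathbb R^n$, and every $\varepsilon\in(0,1]$.*

*Proof.* Reverse the order of the points, and let $d_k$ be the distance from $x_k$ to $\operatorname{conv}(K\cup\{x_j:j<k\})$. Take $U=\mathbb B$, $\varphi_0=h_K$, and $a_k=\langle x_k,\cdot\rangle$. Then $\varphi_{k-1}$ is the support function of this convex hull. For every nonempty compact convex set $Q$,

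$$\operatorname{dist}(x,Q)=\max_{u\in\mathbb B}\{\langle x,u\rangle-h_Q(u)\}.$$

Hence (6) holds for suitable $u_k$ with $\Delta=\max_k\operatorname{dist}(x_k,K)$, and Theorem 3 applies. ∎

*Remarks.* 1) In Corollary 4, the integral of $\varphi_k$ is a multiple of the mean width. Its use as a potential comes from [16] and [12]. There, self-contractedness keeps the normal cones of the hull uniformly wide, so that every step changes the potential in proportion to its length. Step 1 is what allows us to dispense with wide normal cones.

2) The term containing $\varepsilon$ cannot be omitted, even for $n=2$. The construction in [4] gives a decreasing sequence of compact convex sets $K_k$ in the plane whose successive Hausdorff distances are not summable. Take $K=\bigcap_kK_k$, and let $x_k$ be a point of $K_k$ farthest from $K_{k+1}$.

## 5. Separated sequences.

We now isolate the property that the iterates of our algorithms share. Given $\bar z,x_0,\dots,x_N\in\mathbb R^n$ and $\rho\ge\|x_0-\bar z\|$, write

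$$K_j=\operatorname{conv}\{\bar z,x_j,\dots,x_N\},\qquad d_k=\operatorname{dist}(x_k,K_{k+1})\quad(k<N), \tag{11}$$

$$\ell(i,j)=\sum_{k=i}^{j-1}\|x_{k+1}-x_k\|,\qquad\rho_i=\max\{\rho,\|x_0-\bar z\|,\dots,\|x_i-\bar z\|\}.$$

**Definition 5.** *Let $A\ge1$. The sequence $x_0,\dots,x_N$ is $A$-separated relative to $(\bar z,\rho)$ if*

$$\ell(i,j)\le A\Bigl(\rho_i+\sum_{k=i}^{j-1}d_k\Bigr)\qquad\text{whenever }0\le i<j\le N. \tag{12}$$

The simplest case is $d_k\ge\|x_{k+1}-x_k\|/A$ for all $k$. A self-contracted sequence satisfies this with $A=2$ and $\bar z=x_N$, because all points after $x_k$ lie on the far side of the hyperplane bisecting $[x_k,x_{k+1}]$.

**Theorem 6.** *For all $n\ge1$ and $A\ge1$ there is a constant $E_n(A)$ such that every finite sequence in $\mathbb R^n$ that is $A$-separated relative to $(\bar z,\rho)$ satisfies $\ell(0,N)\le E_n(A)\rho$.*

*Proof.* We may take $\bar z=0$. We may also take $\rho>0$, since (12) is preserved when $\rho$ increases. Apply Corollary 4 to $x_i,\dots,x_{j-1}$ with $K=K_j$ and $\varepsilon=1/(2A)$. Together with (12), this gives

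$$\ell(i,j)\le2A\rho_i+\Lambda\max_{i\le k<j}\operatorname{dist}(x_k,K_j),\qquad\Lambda=2A\,C_n\bigl(1/(2A)\bigr). \tag{13}$$

It remains to bound the points $x_k$.

Since $d_k\le\|x_k\|\le\rho_k$, (12) implies that $\rho_{k+1}\le3A\rho_k$. Set $\beta=18A^2$. For $m\ge0$, let $t_m$ be the first index $k$ with $\|x_k\|>\beta^m\rho$, if there is one. Then

$$t_m\ge1\quad\text{and}\quad\rho_{t_m}\le3A\beta^m\rho.$$

Suppose that $t_0,\dots,t_M$ exist. They are strictly increasing because $3A<\beta$. For $m<M$,

$$\ell(t_m,t_{m+1})-2A\rho_{t_m}\ge(\beta-3A-6A^2)\beta^m\rho\ge\tfrac12\beta^{m+1}\rho.$$

By (13), there is an index $k_m$ with $t_m\le k_m<t_{m+1}$ and

$$\operatorname{dist}(x_{k_m},K_{t_{m+1}})\ge\frac{\beta^{m+1}\rho}{2\Lambda}. \tag{14}$$

The points $y_m=x_{k_m}/(\beta^{m+1}\rho)$ lie in $\mathbb B$. If $m<m'<M$, then $K_{t_{m+1}}$ contains $0$ and $x_{k_{m'}}$, so it contains

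$$\beta^{m-m'}x_{k_{m'}}=\beta^{m+1}\rho\,y_{m'}.$$

Thus (14) gives $\|y_m-y_{m'}\|\ge1/(2\Lambda)$. The open balls of radius $1/(4\Lambda)$ about the $y_m$ are disjoint, and comparing volumes yields $M\le(1+4\Lambda)^n$.

It follows that $\|x_k\|\le\beta^{1+(1+4\Lambda)^n}\rho$ for all $k$. Since $0\in K_N$, inequality (13) with $i=0$ and $j=N$ proves the theorem with

$$E_n(A)=2A+\Lambda\beta^{1+(1+4\Lambda)^n}.\qquad∎$$

*Remark.* Any constant $E_n(4)$ for which the theorem holds grows at least exponentially with $n$. Indeed, $\mathbb R^n$ contains exponentially many unit vectors with pairwise inner products at most $1/2$. Listed in any order, with $\bar z=0$, they satisfy $d_k\ge1/2$ and $1\le\|x_{k+1}-x_k\|\le2$.

## 6. Global convergence.

We can now prove the result announced in (3).

**Theorem 7.** *Let $f$ be a proper lower semicontinuous convex function on $\mathbb R^n$ whose set $S$ of minimizers is nonempty. Let $\{c_k\}$ be positive and nondecreasing. Suppose that $\{z^k\}$ satisfies $(\mathcal R)$, with $0\le\gamma<1$ and with $\{\eta_k\}$ nonnegative, nonincreasing, and summable. Then $\{z^k\}$ converges to a point of $S$, and*

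$$\sum_{k=0}^\infty\bigl(\|z^{k+1}-z^k\|+\|D_k(z^k)\|\bigr)\le C\Bigl(\operatorname{dist}(z^0,S)+\sum_{k=0}^\infty\eta_k\Bigr), \tag{15}$$

*where $C$ depends only on $n$ and $\gamma$.*

We shall apply Theorem 6 to the proximal points. Write

$$x_k=P_k(z^k),\qquad r_k=\|D_k(z^k)\|.$$

The values $f(x_k)$ need not decrease. The next lemma shows that the points $x_k$ are nevertheless separated on average.

**Lemma 8.** *Assume the hypotheses of Theorem 7 with $\eta_k\equiv0$. Fix $\bar z\in S$ and $N\ge1$, and define $d_k$ by (11). Then*

$$\sum_{k=i}^jr_k\le\frac3{(1-\gamma)^2}\Bigl(r_i+\sum_{k=i}^{j-1}d_k\Bigr)\qquad\text{whenever }0\le i<j\le N. \tag{16}$$

*Proof.* Fix $k<N$ and put $R_k=\gamma r_k+d_k$. We first find an index $k'$ with $k<k'\le N$ such that

$$r_{k'}\le R_k\quad\text{and}\quad\sum_{l=k+1}^{k'}r_l\le\frac{2R_k}{1-\gamma}. \tag{17}$$

Let $y$ be the point of $K_{k+1}$ nearest to $x_k$. By $(\mathcal R)$, we have $\|y-z^{k+1}\|\le R_k$ and $\|x_{l-1}-z^l\|\le\gamma r_{l-1}$. Define

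$$t_{k+1}=r_{k+1}^2-R_k^2,\qquad t_l=r_l^2-\gamma^2r_{l-1}^2\quad(l>k+1).$$

In the minimization (5), compare $x_{k+1}$ with $y$, and compare each later $x_l$ with $x_{l-1}$. Adding the resulting inequalities gives

$$f(x_m)\le f(y)-\sum_{l=k+1}^m\frac{t_l}{2c_l}\qquad(k<m\le N). \tag{18}$$

The point $y$ is a convex combination of $\bar z,x_{k+1},\dots,x_N$, and $\bar z$ minimizes $f$. Hence $f(y)\le f(x_m)$ for some $m$ with $k<m\le N$. Put $T_l=t_{k+1}+\dots+t_l$. For this $m$, (18) and summation by parts give

$$0\ge\sum_{l=k+1}^m\frac{t_l}{c_l}=\frac{T_m}{c_m}+\sum_{l=k+1}^{m-1}\Bigl(\frac1{c_l}-\frac1{c_{l+1}}\Bigr)T_l.$$

Since $\{c_l\}$ is nondecreasing, $T_s\le0$ for some $s$ with $k<s\le m$. That is,

$$r_s^2+(1-\gamma^2)\sum_{k<l<s}r_l^2\le R_k^2. \tag{19}$$

Let $k'$ be the first index after $k$ with $r_{k'}\le R_k$. By (19), $k'\le s$. If $R_k=0$, then (19) shows that $k'=k+1$, and (17) holds. If $R_k>0$, then $r_l\le r_l^2/R_k$ for $k<l<k'$, and (19) gives $\sum_{k<l<k'}r_l\le R_k/(1-\gamma^2)$. This proves (17).

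Now set $k_0=i$ and $k_{\nu+1}=(k_\nu)'$, and stop at the first $\mu$ with $k_\mu\ge j$. For $1\le\nu<\mu$, (17) gives $R_{k_\nu}\le\gamma R_{k_{\nu-1}}+d_{k_\nu}$. Therefore

$$(1-\gamma)\sum_{\nu<\mu}R_{k_\nu}\le r_i+\sum_{k=i}^{j-1}d_k.$$

Summing the second inequality of (17) over $k_0,\dots,k_{\mu-1}$ and adding $r_i$ yields (16). ∎

*Proof of Theorem 7.* Let $\bar z$ be the point of $S$ nearest to $z^0$, and put $\rho=\|z^0-\bar z\|$.

Suppose first that $\eta_k\equiv0$. By Proposition 1 b), $\|x_0-\bar z\|\le\rho$, $r_0\le\rho$, and

$$r_i\le\|z^i-\bar z\|\le\|x_{i-1}-\bar z\|+\gamma r_{i-1}\qquad(i\ge1).$$

By induction, $r_i\le\rho_i/(1-\gamma)$. Also, $\|x_{k+1}-x_k\|\le r_{k+1}+\gamma r_k$. Lemma 8 now shows that, for every $N$, the sequence $x_0,\dots,x_N$ is $A$-separated relative to $(\bar z,\rho)$ with $A=6(1-\gamma)^{-3}$. By Theorem 6,

$$\sum_{k<N}d_k\le\ell(0,N)\le E_n(A)\rho.$$

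A second use of (16) gives

$$\sum_{k=0}^Nr_k\le3(1-\gamma)^{-2}\bigl(1+E_n(A)\bigr)\rho.$$

Since $\|z^{k+1}-z^k\|\le2r_k$ and $N$ is arbitrary, (15) follows in this case.

We reduce the general case to this one by adding a variable. Put

$$\alpha=\Bigl(\frac2{1-\gamma^2}\Bigr)^{1/2},\qquad\tilde\gamma=(\gamma^2+\alpha^{-2})^{1/2}<1,\qquad\tau_k=\alpha\sum_{j\ge k}\eta_j.$$

Let $\chi:\mathbb R\to\mathbb R$ equal $0$ on $(-\infty,0]$, $\alpha\eta_k/c_k$ on $(\tau_{k+1},\tau_k]$, and $\alpha\eta_0/c_0$ on $(\tau_0,\infty)$. Because $\{\eta_k/c_k\}$ is nonincreasing, $\chi$ is nondecreasing. Hence $\psi(\tau)=\int_0^\tau\chi$ is convex and is minimized at $0$. Moreover,

$$\frac{\tau_k-\tau_{k+1}}{c_k}=\frac{\alpha\eta_k}{c_k}\in\partial\psi(\tau_{k+1}).$$

This also holds when $\eta_k=0$, since then $\tau_{k+1}=0$.

For the convex function $f(z)+\psi(\tau)$ on $\mathbb R^{n+1}$, the proximal point of $(z^k,\tau_k)$ with parameter $c_k$ is therefore $(x_k,\tau_{k+1})$. By the Cauchy–Schwarz inequality,

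$$\|(z^{k+1},\tau_{k+1})-(x_k,\tau_{k+1})\|\le\gamma r_k+\eta_k\le\tilde\gamma\,(r_k^2+\alpha^2\eta_k^2)^{1/2}.$$

Thus $\{(z^k,\tau_k)\}$ satisfies $(\mathcal R)$ with constant $\tilde\gamma$ and no absolute errors. Its initial distance to the minimizer $(\bar z,0)$ is at most $\rho+\alpha\sum\eta_k$. The first case gives (15).

Finally, (15) shows that $\{z^k\}$ has a limit $z^\infty$ and that $r_k\to0$. Hence $x_k\to z^\infty$ and $r_k/c_k\le r_k/c_0\to0$. Proposition 1 a) and the closedness of $\partial f$ give $0\in\partial f(z^\infty)$. ∎

*Remark.* The theorem supplies the hypothesis $D_k(z^k)\to0$ of the characterization of superlinear convergence in [8, Theorem 20]. It also shows that $\min_{k<N}\|D_k(z^k)\|$ is at most $1/N$ times the right side of (15).

In the following examples $\eta_k\equiv0$. By the remark after Proposition 2, each is a run of the iteration $z^{k+1}=z^k+H_kD_k(z^k)$ with symmetric $H_k$.

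**Example 9** (the bound $\gamma<1$ is sharp). Let $f$ be the indicator function of $\{0\}\subset\mathbb R$, and let $H_k=2$. The inequality in $(\mathcal R)$ holds with $\gamma=1$, and $z^{k+1}=-z^k$.

**Example 10** (the parameters $c_k$ cannot be arbitrary). Let $f(x,y)=|x|+12|y|$. With $c=17$, the proximal point of $(17,0)$ is the origin, and $\|(9,12)\|=15\le0.9\cdot17$. With $c=1$, the proximal point of $(9,12)$ is $(8,0)$, and $\|(17,0)-(8,0)\|=9\le0.9\sqrt{145}$. Thus, if $c_k$ alternates between $17$ and $1$, the periodic sequence $(17,0),(9,12),\dots$ satisfies $(\mathcal R)$ with $\gamma=0.9$.

**Example 11** (general monotone operators; compare [21]). Fix $\gamma\in(0,1)$ and $c_k\equiv1$. Let $T=\gamma Q$, where $Q$ is the rotation of $\mathbb R^2$ through a right angle. Then

$$\|P_k(z)\|=(1+\gamma^2)^{-1/2}\|z\|,\qquad\|D_k(z)\|=\gamma\|P_k(z)\|.$$

The iteration $z^{k+1}=(1+\gamma^2)P_k(z^k)$ satisfies $(\mathcal R)$, and $\|z^{k+1}\|=(1+\gamma^2)^{1/2}\|z^k\|$.

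**Example 12** (Hilbert space; compare [14]). On $\ell^2\times\mathbb R$, let

$$f(x,t)=\frac12\sum_{i\ge1}\frac{x_i^2}{2^i-1},\qquad c_k\equiv1.$$

The resolvent multiplies the coordinate $x_i$ by $1-2^{-i}$ and fixes $t$. Start from $x_i^0=1/i$ and update $x$ exactly. For $2^{i-1}\le k<2^i$,

$$r_k\ge\frac{2^{-i}(1-2^{-i})^k}{i}\ge\frac{2^{-i}}{4i}.$$

Hence $\sum r_k=\infty$. Given $\gamma\in(0,1)$, choose $\gamma_k\in(0,\gamma]$ with $\gamma_k\to0$ and $\sum\gamma_kr_k=\infty$, and set $t^{k+1}=t^k+\gamma_kr_k$. The iterates satisfy $(\mathcal R)$ and are unbounded, although one can take $\|H_k-I\|=\gamma_k\to0$.

## 7. Other descent methods.

In this section $f$ is again proper, lower semicontinuous, and convex on $\mathbb R^n$, with $S\ne\emptyset$. We write $s_k=\|z^{k+1}-z^k\|$ and let $\bar z$ be the point of $S$ nearest to $z^0$. For fixed $N$, the sets $K_j$ and distances $d_k$ are those of (11) with $x_k=z^k$. If $\{f(z^k)\}$ is nonincreasing, then convexity gives

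$$f(y)\le f(z^{k+1})\qquad\text{for all }y\in K_{k+1}. \tag{20}$$

### 7.1. Angle conditions.

Condition (a) below is the primary descent condition of Absil, Mahony, and Andrews [1], who assume that $f$ is analytic. Condition (b) is its counterpart for implicit steps.

**Theorem 13.** *Let $f$ be as above and let $\sigma\in(0,1]$. Suppose that, for every $k$ with $s_k>0$, there is a vector $g\ne0$ satisfying one of the following:*

(a) $g\in\partial f(z^k)$ *and* $f(z^k)-f(z^{k+1})\ge\sigma\|g\|s_k$;

(b) $g\in\partial f(z^{k+1})$ *and* $\langle g,z^k-z^{k+1}\rangle\ge\sigma\|g\|s_k$.

*Then $\sum_ks_k\le E_n(1/\sigma)\operatorname{dist}(z^0,S)$. In particular, $\{z^k\}$ converges.*

*Proof.* Either condition implies $f(z^{k+1})\le f(z^k)$, so (20) holds. Let $y\in K_{k+1}$. In case (a),

$$\langle g,z^k-y\rangle\ge f(z^k)-f(y)\ge\sigma\|g\|s_k.$$

In case (b), $\langle g,z^{k+1}-y\rangle\ge f(z^{k+1})-f(y)\ge0$, and again $\langle g,z^k-y\rangle\ge\sigma\|g\|s_k$. Thus $d_k\ge\sigma s_k$ for all $k<N$. Apply Theorem 6 with $\rho=\|z^0-\bar z\|$ and let $N\to\infty$. ∎

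The first application places the metric inside the proximal subproblem. In this form the parameters $c_k$ need not be monotone.

**Corollary 14.** *Let $f$ be as above, let $0\le\delta<m\le M$, and let $c_k>0$. Let $B_k$ be any matrices with $\langle B_kv,v\rangle\ge m\|v\|^2$ for all $v$ and $\|B_k\|\le M$. If*

$$\operatorname{dist}\bigl(0,\ c_k\partial f(z^{k+1})+B_k(z^{k+1}-z^k)\bigr)\le\delta s_k\qquad\text{for all }k,$$

*then*

$$\sum_ks_k\le E_n\Bigl(\frac{M+\delta}{m-\delta}\Bigr)\operatorname{dist}(z^0,S).$$

*If also $\sum c_k=\infty$, then the limit of $\{z^k\}$ belongs to $S$.*

*Proof.* Let $g^{k+1}\in\partial f(z^{k+1})$ attain the distance. Then

$$c_k\langle g^{k+1},z^k-z^{k+1}\rangle\ge(m-\delta)s_k^2,\qquad c_k\|g^{k+1}\|\le(M+\delta)s_k.$$

So (b) holds with $\sigma=(m-\delta)/(M+\delta)$ whenever $s_k>0$, and Theorem 13 gives the bound. It follows that $\sum c_k\|g^{k+1}\|<\infty$. If $\sum c_k=\infty$, then a subsequence of $\{g^k\}$ tends to zero, and the limit of $\{z^k\}$ lies in $S$. ∎

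With $B_k=I$, this is Rockafellar's relative error criterion [19] with any constant tolerance $\delta<1$ in place of a summable one, and with no correction step.

The second application is to line search methods. For $H_k=I$, convergence of the iterates is due to Burachik, Graña Drummond, Iusem, and Svaiter [7].

**Corollary 15.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable with $S\ne\emptyset$. Let $0<\alpha<1$ and $0<m\le M$, and let $H_k$ be any matrices with $\langle H_kv,v\rangle\ge m\|v\|^2$ for all $v$ and $\|H_k\|\le M$. Put $v^k=-H_k\nabla f(z^k)$ and $z^{k+1}=z^k+t_kv^k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that*

$$f(z^k+tv^k)\le f(z^k)+\alpha t\langle\nabla f(z^k),v^k\rangle.$$

*Then $\{z^k\}$ converges to a point of $S$, and $\sum_ks_k\le E_n\bigl(M/(\alpha m)\bigr)\operatorname{dist}(z^0,S)$.*

*Proof.* Condition (a) holds with $\sigma=\alpha m/M$. This gives the bound and a limit $z^\infty$. Suppose that $\nabla f(z^\infty)\ne0$. Since $\nabla f$ is continuous, there is a $\bar t>0$ such that every $t\in(0,\bar t]$ passes the test for all large $k$. Then $s_k\ge t_km\|\nabla f(z^k)\|$ is bounded away from zero for large $k$, a contradiction. ∎

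*Remarks.* 1) For constant $c_k$, the mapping $-D_k$ is the gradient of the Moreau–Yosida regularization of $c_kf$, whose set of minimizers is $S$ [17]. Corollary 15 therefore covers the VMPPA with exact proximal steps and an Armijo search on this regularization, however large the ratio $M/m$ may be.

2) The Armijo test cannot be replaced by exact line search, even for $H_k=I$ and $n=2$ [5].

### 7.2. Sufficient decrease and relative error.

The two conditions in the next theorem are those of Attouch, Bolte, and Svaiter [2]. Their theorem assumes the KL property at a cluster point. Here we assume convexity and the existence of a minimizer instead.

**Theorem 16.** *Let $f$ be a proper lower semicontinuous convex function on $\mathbb R^n$ with $S\ne\emptyset$, and let $a,b>0$. Suppose that, for all $k\ge0$,*

$$f(z^{k+1})+as_k^2\le f(z^k)\quad\text{and}\quad\operatorname{dist}(0,\partial f(z^{k+1}))\le bs_k. \tag{21}$$

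*Then $\{z^k\}$ converges to a point of $S$, and*

$$\sum_ks_k\le E_n(\max\{2,b/a\})\bigl(\operatorname{dist}(z^0,S)+s_0\bigr).$$

*Proof.* Let $1\le k<N$. Choose $g^k\in\partial f(z^k)$ with $\|g^k\|\le bs_{k-1}$, and let $y$ be the point of $K_{k+1}$ nearest to $z^k$. By (20) and (21),

$$as_k^2\le f(z^k)-f(y)\le\langle g^k,z^k-y\rangle\le bs_{k-1}d_k.$$

The arithmetic–geometric mean inequality gives $2s_k\le s_{k-1}+(b/a)d_k$. Summing, we obtain

$$\ell(i,j)\le s_{i-1}+\frac ba\sum_{k=i}^{j-1}d_k\quad(i\ge1),\qquad\ell(0,j)\le2s_0+\frac ba\sum_{k=0}^{j-1}d_k.$$

Take $\rho=\|z^0-\bar z\|+s_0$. Then $s_0\le\rho_0$, and $s_{i-1}\le2\rho_i$ for $i\ge1$. Hence (12) holds with $A=\max\{2,b/a\}$, and Theorem 6 gives the bound. The limit lies in $S$ because $g^k\to0$. ∎

We apply this to block methods. Split $z=(z_1,\dots,z_p)$ into blocks, and let

$$f(z)=h(z)+\sum_{i=1}^pf_i(z_i), \tag{22}$$

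where $h$ is convex with $L$-Lipschitz gradient on $\mathbb R^n$ and each $f_i$ is proper, lower semicontinuous, and convex. One cycle of the block proximal gradient method computes, for $i=1,\dots,p$,

$$z_i^{k+1}=\arg\min_v\Bigl\{f_i(v)+\langle\nabla_ih(y^{k,i}),v\rangle+\tfrac12\langle B_{k,i}(v-z_i^k),v-z_i^k\rangle\Bigr\}, \tag{23}$$

where $y^{k,i}=(z_1^{k+1},\dots,z_{i-1}^{k+1},z_i^k,\dots,z_p^k)$. For $p=1$ this is the variable metric forward–backward method.

**Corollary 17.** *Let $f$ be as in (22), with $S\ne\emptyset$ and $f(z^0)<\infty$. Suppose that the matrices $B_{k,i}$ are symmetric, with eigenvalues in $[L/2+a,M]$ for some $a>0$ and $M<\infty$. Then the sequence generated by (23) has finite length and converges to a point of $S$.*

*Proof.* We verify (21) in the usual way (compare [2, 6]). Put $v_i=z_i^{k+1}-z_i^k$. Optimality in (23) means that

$$-\nabla_ih(y^{k,i})-B_{k,i}v_i\in\partial f_i(z_i^{k+1}).$$

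By the subgradient inequality and the Lipschitz continuity of $\nabla h$, the $i$th update lowers $f$ by at least

$$\langle B_{k,i}v_i,v_i\rangle-\tfrac L2\|v_i\|^2\ge a\|v_i\|^2.$$

Summing over $i$ gives the first condition in (21). The vector with blocks

$$\nabla_ih(z^{k+1})-\nabla_ih(y^{k,i})-B_{k,i}v_i$$

belongs to $\partial f(z^{k+1})$ and has norm at most $(L\sqrt p+M)s_k$. This gives the second condition, and Theorem 16 applies. ∎

## 8. Concluding remarks.

For solvable convex programs in $\mathbb R^n$ and nondecreasing proximal parameters, the restriction (1) on the metric can be replaced by a constant bound $\gamma<1$. The iterates then converge and have finite length. By Examples 11 and 12, no positive constant bound suffices for general monotone operators or for convex programs in Hilbert space.

Three questions remain. First, our constants are very large, so (3) should be read as a convergence statement rather than as a practical complexity estimate. The true growth of $C_n(\varepsilon)$ and $E_n(A)$ is unknown to us. Second, Example 10 leaves open whether some smaller positive $\gamma$, possibly depending on $n$, permits arbitrary parameters $c_k\ge1$. Third, we have not determined whether the summable tolerances $\eta_k$ in Theorem 7 need to be monotone.
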